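# Gambling on the Observer: The Patient Value of Two-Type Observer-Aware MDPs and its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much of the time can a patient agent make a Bayesian observer believe what it wants? We study the limit of the normalized optimal value of an Observer-Aware MDP as the discount factor tends to one, assuming two types, communicating dynamics and positive likelihoods. The delicate case is when the best drift the agent can give to the observer's log-odds is zero. This always happens for an undiscounted maximum causal entropy observer whose two goals share dynamics and running rewards. Provided that some zero-drift behavior makes the log-odds diffuse, we determine the limit for every continuous reward, using an equal-area rule that weighs reward against variance. For legibility alone, the limit follows from linear programming. With a task reward added, it still has a fully polynomial additive approximation scheme, but computing it to $n$ bits is equivalent to #P.

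## 1 INTRODUCTION

An agent can owe its reputation to luck. Consider a boat cruising between two harbors while a lookout guesses which one it will enter. The boat wants the lookout to expect the northern harbor. Sailing north helps, but a careful lookout takes this evidence back when the boat sails south again. The wind changes matters. If a gust carries the boat south, the lookout does not blame the captain, and the boat earns fresh credit by sailing north once more. A gust in the other direction has the opposite effect. The boat therefore cannot manufacture evidence, but it can *gamble* for it, by choosing rough or calm water.

Miura and Zilberstein (2021) introduced the Observer-Aware MDP (OAMDP) to unify *legible* (Dragan et al., 2013), *deceptive* (Masters and Sardina, 2017) and related behaviors. They proved that finite-horizon planning against a Bayesian observer is PSPACE-complete. Later work developed approximation algorithms (Miura et al., 2024) and partially informed observers (Lepers et al., 2025). To our knowledge, the value that a *patient* agent can achieve has not been studied.

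We study it for two types, communicating dynamics and positive likelihoods. The answer depends on the largest drift that the agent can give to the observer's log-odds. When this drift is nonzero, the legibility problem is a linear program. For maximum causal entropy goal recognition, however, the drift is zero under every behavior (Section 3). After discussing related models (Section 4), we solve the zero-drift case for all continuous rewards, assuming that some zero-drift behavior has positive variance (Theorem 1 in Section 5). For example, an agent that cares only about legibility is believed a fraction
$$\frac{\sigma_{\max}}{\sigma_{\max}+\sigma_{\min}}$$
of the time, where $\sigma_{\max}^2$ and $\sigma_{\min}^2$ are the extreme variances of its zero-drift behaviors.

We then determine the complexity of this limit when legibility is combined with a task reward (Section 6). It can be approximated efficiently, and computed to $n$ bits with a #P oracle (Theorem 2). The latter task is #P-hard (Theorem 3).

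## 2 BACKGROUND

**MDP** We consider finite states $S$, finite nonempty action sets $A(s)$, transition probabilities $T(s,a,s')$ and an initial state $\iota$. Policies may be randomized and history-dependent. We assume that the MDP is *communicating*: every state can be reached from every other. For $k:S\to\mathbb R$, write $(Tk)(s,a)=\sum_{s'}T(s,a,s')k(s')$. All norms are sup norms.

A *flow* is a distribution $f$ on state-action pairs such that $\sum_a f(s',a)=\sum_{s,a}f(s,a)T(s,a,s')$ for all $s'$. Flows form a polytope $F$. For a function $q$ on pairs, write $q(f)=\sum f(s,a)q(s,a)$. We call the vertices of $F$ *modes*. We use three standard facts (Puterman, 1994):

- Each mode $f$ is the stationary law of a deterministic stationary policy $\pi_f$ with a single recurrent class.
- Flows of full support are dense in $F$, and each is the stationary law of an irreducible stationary policy.
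- For a reward $q$, the normalized optimal discounted value tends to $\max_F q(f)$ as the discount factor tends to one.

**Lemma 1.** *There is a constant $C_0$, depending only on $T$, with the following property. If $q(f)\le0$ for every flow supported on a set $E$ of pairs, then some $k:S\to\mathbb R$ with $\|k\|\le C_0\|q\|$ satisfies $q+Tk-k\le0$ on $E$.*

*Proof.* The system is feasible by Farkas' lemma. By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most its largest constraint violation times a constant that depends only on the constraint matrix. Apply this to $k=0$, and note that there are finitely many sets $E$. □

**OAMDP** In an OAMDP with Bayesian updates (Miura and Zilberstein, 2021), an observer assigns a likelihood $\hat{Pr}(s',a\mid\theta,s)$ to each step under each type $\theta$, and updates its belief by Bayes' rule. The agent's reward depends on this belief. The observer may also give probability to further actions that the agent does not use, such as entering a harbor.

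## 3 PATIENT OAMDP

In addition to communication, we assume the following throughout.

1. There are two types $\theta_+$ and $\theta_-$. The belief in $\theta_+$ at time $t$ is $b_t$, and $0<b_0<1$.
2. Both types give positive likelihood to every possible transition.
3. The reward $R(s,a,b)$ is continuous in $b\in[0,1]$.

**Definition.** Let $\delta=1-\gamma$, $R_t=R(S_t,A_t,b_t)$ and $J_\gamma(\pi)=\delta\,\mathbb E^\pi\sum_{t\ge0}\gamma^tR_t$. The *patient value* is $\lim_{\gamma\uparrow1}\sup_\pi J_\gamma(\pi)$, when this limit exists.

We write
$$r_+(s,a)=R(s,a,1),\qquad r_-(s,a)=R(s,a,0),\qquad g=\max_{f\in F}r_-(f).$$
Thus $g$ is what an agent earns when it is disbelieved for good. A *legibility reward* has the form $R=r(s,a)+\rho(b)$, where $r$ is a task reward and $\rho$ is continuous and nondecreasing with $\rho(0)=0$ and $\rho(1)=K$. The same form describes deception when $\theta_+$ is a false goal.

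For a function $q$ on pairs, $q_t$ means $q(S_t,A_t)$. The symbol $\mathbb E_t$ denotes expectation given the history up to and including $A_t$.

### 3.1 DRIFT OF THE BELIEF

The log-odds $X_t=\log(b_t/(1-b_t))$ change in each step by
$$w(s,a,s')=\log\frac{\hat{Pr}(s',a\mid\theta_+,s)}{\hat{Pr}(s',a\mid\theta_-,s)}.$$
Let $\mu(s,a)=\sum_{s'}T(s,a,s')w(s,a,s')$. The *drift* of a flow is $\mu(f)$, and the best drift is $m=\max_F\mu(f)$. Nonzero $m$ is the routine case.

**Proposition 1.** *For a legibility reward, the patient value is $g$ if $m<0$. If $m>0$, it is*
$$U=\max\big\{g,\ \max\{r_+(f):f\in F,\ \mu(f)\ge0\}\big\}.$$

*Proof.* Suppose $m<0$. Lemma 1 with $q=\mu-m$ makes $X_t+k(S_t)-mt$ a supermartingale with bounded increments. Hence $b_t\to0$ in probability, uniformly over policies, and the limit is $g$.

Suppose $m>0$. The agent can secure $g$ because $R\ge r_-$. Any flow with $\mu(f)\ge0$ is a limit of full-support flows with positive drift, under which $b_t\to1$. So it can secure $U$.

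For the converse, duality gives $\kappa\ge0$ with $r_+(f)+\kappa\mu(f)\le U$ on $F$. Let $k_+$ and $k_-$ come from Lemma 1 for $r_++\kappa\mu-U$ and $r_--U$, respectively. Choose a nondecreasing $\epsilon$-Lipschitz function $\alpha:\mathbb R\to[0,1]$ that vanishes near $-\infty$ and equals 1 at all log-odds where $\rho>\epsilon$. Put
$$k_t=\alpha(X_t)k_+(S_t)+(1-\alpha(X_t))k_-(S_t)+\kappa\int_{-\infty}^{X_t}\alpha .$$
Since $R\le\alpha r_++(1-\alpha)r_-+\epsilon$, we have $R_t+\mathbb E_tk_{t+1}-k_t\le U+O(\epsilon)$. The $k_t$ are bounded below by a constant, so discounted summation gives $J_\gamma\le U+O(\epsilon)+o(1)$. □

### 3.2 GOAL RECOGNIZERS

The case $m=0$ may look exceptional, but a standard observer always falls into it.

A *goal recognizer* believes that both types have the dynamics $T$ and the same running reward $\hat r$. The types differ in additional actions that end the task, and in the rewards of those actions. The recognizer has finite undiscounted values $V_\pm$, with $Q_\pm=\hat r+TV_\pm$ on the agent's pairs. It assumes the policies
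$$\hat\pi(s,a\mid\theta_\pm)=\exp\big(\beta(Q_\pm(s,a)-V_\pm(s))\big)/\zeta_\pm(s),$$
where $\zeta_\pm$ normalizes over all actions.

The *BST observer* (Baker et al., 2009), which Miura and Zilberstein (2021) use, takes $V_\pm=\max_aQ_\pm$. The maximum causal entropy or *soft observer* (Ziebart et al., 2010) takes $V_\pm=\beta^{-1}\log\sum_ae^{\beta Q_\pm}$, so that $\zeta_\pm=1$. Let $D=V_+-V_-$.

**Proposition 2.** *For a goal recognizer, $\mu(f)=\sum f(s,a)\log(\zeta_-(s)/\zeta_+(s))$. For a soft observer, every flow has zero drift, and $X_t-\beta D(S_t)$ is a martingale under every policy.*

*Proof.* The running rewards cancel, so $w=\beta(TD-D)+\log(\zeta_-/\zeta_+)$. The first term averages to zero under a flow. If $\zeta_\pm=1$, the increment of $X_t-\beta D(S_t)$ is $\beta(\mathbb E_tD(S_{t+1})-D(S_{t+1}))$. □

Any drift against a BST observer thus comes from its normalizers. Against a soft observer, the log-odds are a function of the state plus accumulated luck.

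## 4 RELATIONSHIP TO POMDP AND VARIANCE CONTROL

A finite POMDP has a limit value (Rosenberg et al., 2002), but no algorithm can approximate it in general (Madani et al., 2003). The existence result does not cover OAMDPs, whose transitions are not drawn according to the observer's belief.

For soft observers, Savas et al. (2022) plan with a posterior that depends only on the initial and current states. They offer it as an approximation for settings where random transitions have limited effect. Proposition 2 identifies the omitted term, and Section 5 shows how it determines the patient value.

Baier et al. (2018) classify end components of weighted MDPs by whether the accumulated weight can be pumped, made to oscillate, or held constant. Our case distinction parallels theirs, but we need a quantitative answer. Mandl and Romera Ayllón (1987) give distributional bounds and an arcsine-type result for average-cost control.

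The closest mathematical work concerns variance control. McNamara (1983) studied bang-bang control of a diffusion coefficient. Chen et al. (2023) proved a central limit theorem for bandits with equal means. Its limit law gives mass $\sigma_{\max}/(\sigma_{\max}+\sigma_{\min})$ to the positive half-line. That ratio, and the rule of gambling when behind, are therefore known when variance can be chosen freely at each step. Chen et al. (2024) let arms differ in mean as well. They prove that a long-horizon limit exists and, for a shortfall penalty, give conditions under which using a single arm is suboptimal.

Theorem 1 gives an explicit value, under discounting, when variance has a price. It also allows state dynamics, actions that lose evidence, and rewards that depend arbitrarily on intermediate beliefs. Its proof uses perturbed test functions in the spirit of Evans (1989).

Theorem 3 combines two known ideas. Integrating a succinct piecewise linear function is hard in fixed dimension (Feischl et al., 2025; see also Theorem 5 of arXiv:2612.45146). Such a function is a difference of two convex ones (Zhang et al., 2018). Our step is to make the patient value perform the integration.

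## 5 THE EQUAL-AREA RULE

Assume $m=0$. By Lemma 1, we can fix $h:S\to\mathbb R$ such that the *loss* $\ell=h-Th-\mu$ is nonnegative. Define the *level* $Y_t=X_t+h(S_t)$ and
$$v(s,a)=\sum_{s'}T(s,a,s')\big(w(s,a,s')+h(s')-h(s)\big)^2 .$$
Then $\mathbb E_t[Y_{t+1}-Y_t]=-\ell_t$ and $\mathbb E_t[(Y_{t+1}-Y_t)^2]=v_t$. For a soft observer we can take $h=-\beta D$, which gives $\ell=0$ and $v(s,a)=\beta^2\,\mathrm{Var}[D(s')\mid s,a]$.

A flow is *fair* if $\mu(f)=0$, or equivalently if it is supported on $\{\ell=0\}$. A fair mode is *noisy* if $v(f)>0$, and *quiet* otherwise. Let $\mathcal N$ be the set of noisy modes.

The agent has two ways of dealing with the observer. The first is to freeze the level in a quiet mode. Call $(s,y)$ *reachable* if some possible finite history ends in state $s$ at level $y$. Put $R_y(s,a)=R\big(s,a,1/(1+e^{h(s)-y})\big)$. The *resting value* is
$$c=\sup\{R_y(f):\ f\text{ is a quiet mode whose states are reachable at level }y\},$$
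with $\sup\emptyset=-\infty$.

The second way is to gamble. Define
$$N(\xi)=\min_{f\in\mathcal N}\frac{\xi-r_-(f)}{v(f)},\qquad P(\xi)=\max_{f\in\mathcal N}\frac{(r_+(f)-\xi)^+}{v(f)} .$$
Both are piecewise linear. The function $N$ is strictly increasing with $N(g)\ge0$. The function $P$ is nonincreasing and vanishes exactly from $g_+=\max_{\mathcal N}r_+(f)$ onward. Hence
$$\Lambda(\xi)=\int_g^\xi N-\int_\xi^\infty P$$
is strictly increasing on $[g,\infty)$ and has exactly one zero there.

**Theorem 1.** *Under the assumptions of Section 3, suppose that $m=0$ and that a noisy mode exists. If every flow is fair, name the types so that $\max_Fr_+\ge\max_Fr_-$. Then the patient value exists and equals $U=\max\{c,u\}$, where $u\ge g$ is the unique solution of*
$$\int_g^uN(\xi)\,d\xi=\int_u^\infty P(\xi)\,d\xi. \tag{1}$$

The proof occupies Sections 5.1–5.4.

### 5.1 STEERING THE LEVEL

**Lemma 2.** *At every state, the reachable levels are unbounded in both directions. For each reachable $(s,y)$ and $\epsilon>0$, some policy almost surely reaches $s$ at a level within $\epsilon$ of $y$.*

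*Proof.* Fix $f\in\mathcal N$ and a state $s_0$ in its support. Under $\pi_f$, the level changes between visits to $s_0$ are i.i.d. with mean zero and positive variance. So closed walks at $s_0$ can change the level in either direction, which gives the first claim.

A nondegenerate mean-zero random walk on $\mathbb R$ is recurrent on the closed subgroup generated by its steps (Chung and Fuchs, 1951). Thus there is a $B$ such that, from anywhere, $\pi_f$ almost surely reaches $s_0$ at a level in $[-B,B]$.

Suppose a closed walk at $s_0$ changes the level by $x\ne0$. Take another whose change $x'$ has the opposite sign. There are integers $i,j\ge1$ with $|ix+jx'|$ arbitrarily small. So closed walks, with changes $(i-1)x+jx'$, approximate $-x$.

Now let $(s_0,y')$ be reachable by a walk $\omega_1$ from $\iota$. Let $\omega_2$ lead from $s_0$ to $\iota$, and let $\omega_3$ witness that $(s,y)$ is reachable. From $(s_0,y')$, follow a closed walk that nearly cancels the change along $\omega_2\omega_1$, and then follow $\omega_2\omega_3$. This ends at $s$, within $\epsilon/2$ of $y$.

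The reachable levels at $s_0$ in $[-B,B]$ contain a finite $\epsilon/2$-net. So finitely many such walks serve all these levels, and each succeeds with probability bounded away from zero. After a failure, the agent follows $\pi_f$ back to this range and tries again. □

By continuity of $R$, the first claim gives
$$r_\pm(f)\le c\quad\text{for every quiet mode }f. \tag{2}$$
The second shows that $\liminf_\gamma\sup_\pi J_\gamma\ge c$: the agent steers close to a good level and then stays in the quiet mode.

### 5.2 TEST FUNCTIONS

For $\bar u\ge g$, let $\phi$ be the continuous nondecreasing function with $\phi(0)=\bar u$ and
$$\phi'=2\Big(\int_g^\phi N\Big)^{1/2}\ \text{ for }z<0,\qquad \phi'=2\Big(\int_\phi^\infty P\Big)^{1/2}\ \text{ for }z>0 .$$
It is obtained by separating variables, and is continued as a constant once the right-hand side vanishes. It is Lipschitz, with values in $[g,\max\{\bar u,g_+\}]$. Let $z_-\in[-\infty,0]$ be the largest $z\le0$ at which $\phi=g$, with $z_-=-\infty$ if there is none.

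Put $p(z)=N(\phi(z))$ for $z<0$ and $p(z)=-P(\phi(z))$ for $z>0$. This function is bounded, and Lipschitz on each half-line. We record three facts.

- **(F1)** Away from 0, $\phi''\le2p$. Equality holds on $z>z_-$, and everywhere if $N(g)=0$. Also $\phi''\to0$ at $-\infty$, because either $N(g)=0$ or $z_-$ is finite.
- **(F2)** $\phi'(0-)^2-\phi'(0+)^2=4\Lambda(\bar u)$. So $\phi$ is $C^1$ if $\bar u=u$, and has a concave corner if $\bar u>u$.
- **(F3)** Let $\pm$ be the sign of $z$. Then $r_\pm(f)+p(z)v(f)\le\phi(z)$ for all $f\in\mathcal N$. Equality holds for some $f\in\mathcal N$ if $z<0$ or $\bar u\le g_+$.

For $\epsilon,d\in(0,1)$, define a perturbation $\psi$ by $\psi(-\infty)=0$ and
$$\psi'(z)=\begin{cases}\epsilon e^{z+d}&z\le-d,\\ \epsilon-\epsilon(z+d)/(4d)&|z|\le d,\\ \epsilon/2&z\ge d.\end{cases}$$
Then $\psi\ge0$, $\psi(0)\le2\epsilon$ and $\psi''\le\epsilon$. Moreover, $\psi''=-\epsilon/(4d)$ on $(-d,d)$, and $\psi'$ is bounded away from zero on each half-line $[-L,\infty)$.

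Let $\Phi=\phi\pm\psi$, $Z_t=\sqrt\delta\,Y_t$ and $G_t=\delta R_t+\gamma\Phi(Z_{t+1})-\Phi(Z_t)$. Telescoping gives
$$J_\gamma(\pi)=\Phi(Z_0)+\mathbb E\sum_t\gamma^tG_t. \tag{3}$$
Suppose $\Phi''\le2\bar p$ on an open interval containing $Z_t$ and its possible successors, in the sense that $\Phi(z)-\bar pz^2$ is concave there. Then
$$\mathbb E_tG_t\le\delta\big(R_t-\Phi(Z_t)+\gamma\bar p\,v_t\big)-\gamma\sqrt\delta\,\Phi'(Z_t)\,\ell_t, \tag{4}$$
where $\Phi'$ is the right derivative. The reverse inequality holds if $\Phi''\ge2\bar p$.

Finally, summation by parts shows that for any numbers $|k_t|\le C$,
$$\Big|\sum_{t=i}^{j-1}\gamma^t(k_t-k_{t+1})\Big|\le2C\gamma^i. \tag{5}$$

Below, $\gamma\ge1/2$. The constant $C$ and the constants in $O(\cdot)$ depend only on the OAMDP. A term $o(1)$ tends to zero with $\delta$ when the other parameters are fixed, uniformly over policies and histories.

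### 5.3 UPPER BOUND

Take $\bar u=U$ and $\Phi=\phi+\psi$. Fix $\epsilon$ and an integer $n$, and cut time into blocks of $n$ steps. In a block that starts at $Z=z$, the process $Z$ stays within $o(1)$ of $z$.

We claim that there is a function $k(s,y)$, chosen at the start of the block and bounded by $C$, such that throughout the block
$$\mathbb E_tG_t\le\delta\big(O(\epsilon)+o(1)+k_t-\mathbb E_tk_{t+1}\big),\qquad k_t=k(S_t,Y_t). \tag{6}$$
By (F1), we can fix $L\ge2$ with $\phi''\le\epsilon$ on $(-\infty,1-L]$. There are three cases.

**Case 1: $|z|\le d/2$.** For each level $y$, let $E_y$ consist of the pairs $(s,a)$ with $v(s,a)=0$ and $(s,y)$ reachable. A flow on $E_y$ is a mixture of quiet modes that are allowed in the definition of $c$. So $R_y(f)\le c\le U$. Let $k(\cdot,y)$ come from Lemma 1 for $R_y-U$ on $E_y$.

The level does not move when $v_t=0$, and the positive values of $v$ are bounded away from zero. Hence there is a constant $M$, depending only on the OAMDP, with
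$$R_t-U+\mathbb E_tk_{t+1}-k_t\le Mv_t$$
at every step. Now choose $d$ so small that $\Phi''\le-4M$ and $\Phi\ge U-\epsilon$ on $(-d,d)$. This is possible by (F1) and (F2). Since $\Phi'\ge0$, inequality (4) with $\bar p=-2M$ gives (6).

**Case 2: $|z|>d/2$ and $z\ge-L$.** Let $\pm$ be the sign of $z$. In this block, $R_t=r_\pm(S_t,A_t)+o(1)$ and $\Phi(Z_t)\ge\phi(z)-o(1)$. We may take $\bar p=p(z)+\epsilon/2+o(1)$.

Put $q=r_\pm+p(z)v-\phi(z)$. By (F3), $q(f)\le0$ for noisy modes. The same holds for quiet modes: by (2) if $z>0$, and because $\phi\ge g$ if $z<0$. Lemma 1 on $\{\ell=0\}$ therefore gives a bounded $k$ with $q+Tk-k\le C\ell$ on all pairs. For small $\delta$, we have $\gamma\Phi'(Z_t)/\sqrt\delta\ge C$. So the last term of (4) absorbs $\delta C\ell_t$, and (6) follows.

**Case 3: $z<-L$.** Here $\Phi''\le2\epsilon$, $\Phi'\ge0$, $\Phi\ge g$ and $R_t=r_-(S_t,A_t)+o(1)$. Lemma 1 for $r_--g$ on all pairs gives (6).

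Substituting (6) into (3) and applying (5) to each block, we obtain
$$J_\gamma(\pi)\le\Phi(Z_0)+O(\epsilon)+o(1)+\frac{2C\delta}{1-\gamma^n}.$$
Since $Z_0\to0$, the limit superior is at most $U+O(\epsilon)+2C/n$. Let $n\to\infty$ and $\epsilon\to0$.

### 5.4 LOWER BOUND

The agent can secure $c$ by Section 5.1, so assume $u>c$. Let $f_-$ be a mode with $r_-(f_-)=g$.

First suppose $g_+\le g$, so that $u=g$. If some flow is unfair, then every full-support flow has negative drift. Full-support flows close to $f_-$ then secure $g$ in the limit, and we are done. If every flow is fair, then (2), $c<g$ and the naming convention force $f_-\in\mathcal N$ and $g_+=g$.

If instead $g_+>g$, then $g<u<g_+$. In all remaining cases, therefore, $u\le g_+$, and either $f_-\in\mathcal N$ or $u>g$. Take $\bar u=u$ and $\Phi=\phi-\psi$, which is $C^1$.

**Giving up.** If $f_-\in\mathcal N$, then $N(g)=0$. In this case set $z_1=-\infty$. Otherwise choose $z_1\in(z_-,0)$ with $\phi(z_1)\le g+\epsilon$. At the first time $\tau$ with $Z_\tau\le z_1$, the agent switches to $\pi_{f_-}$ forever.

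When $z_1$ is finite, $f_-$ is quiet or has negative drift. So $\sup_{t\ge\tau}(Y_t-Y_\tau)$ is almost surely finite, with a law that depends only on $S_\tau$. As $Y_\tau\le z_1/\sqrt\delta$, the normalized continuation value is $g-o(1)$. This is at least $\Phi(Z_\tau)-\epsilon-o(1)$. Stopping the sum (3) at $\tau$ thus gives
$$J_\gamma\ge\Phi(Z_0)+\mathbb E\sum_{t<\tau}\gamma^tG_t-\epsilon-o(1). \tag{7}$$

**Gambling.** Fix $f_0\in\mathcal N$ and $M$ with $Mv(f_0)\ge\|R\|+\|\phi\|$. Choose $d$ so small that $\Phi''\ge4M$ on $(-d,d)$. Choose $\eta<d/4$ such that $p$ and $\phi$ vary by at most $\epsilon$ on $[z-2\eta,z+2\eta]$ whenever $|z|>d/2$. If $z_1$ is finite, also require $2\eta<z_1-z_-$.

Before $\tau$, the agent plays in rounds. A round that starts at $Z=z$ follows one policy $\pi_f$ until $|Z-z|\ge\eta$. The mode $f$, and a function $q$ used in the analysis, are as follows.

- If $|z|\le d/2$, take $f=f_0$ and $q=Mv-\|R\|-\|\phi\|$.
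- Otherwise take $f\in\mathcal N$ attaining equality in (F3), and $q=r_\pm+p(z)v-\phi(z)$.

In both cases $q(f)\ge0$. For small $\delta$, the round stays inside $(z-2\eta,z+2\eta)$. In the second case, (F1) gives $\Phi''\ge2p(z)-3\epsilon$ on this interval, and also $\Phi\le\phi(z)+\epsilon$ there. So in both cases the reverse of (4) yields
$$\mathbb E_tG_t\ge\delta\big(q_t-O(\epsilon)-o(1)\big)-C\sqrt\delta\,\ell_t .$$

The only flow on the pairs used by $\pi_f$ is $f$. Lemma 1 for $-q$ therefore gives a bounded $k$ with $q\ge Tk-k$ on these pairs. Also, $\ell$ vanishes on the recurrent class of $\pi_f$, so the expected total loss in a round is at most $C$. Let $\tau_0,\tau_1,\dots$ be the starting times of the rounds, with $\tau_j=\infty$ if round $j$ never starts. By (5) and (7),
$$J_\gamma\ge\Phi(Z_0)-O(\epsilon)-o(1)-O(\sqrt\delta)\,\mathbb E\sum_j\gamma^{\tau_j}. \tag{8}$$

It remains to bound the last sum. Within a round, $Y$ is a martingale with bounded increments minus the accumulated loss. By the inequalities of Doob and Markov, the probability that $Z$ moves by $\eta$ within $n$ steps is at most $C\sqrt\delta(1+\sqrt n)/\eta$. Take $n=\lceil\kappa/\delta\rceil$ for a sufficiently small $\kappa=\kappa(\eta)>0$. This probability is then at most $1/2$ for small $\delta$.

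It follows that $\mathbb E\gamma^{\tau_{j+1}}\le\frac12(1+e^{-\kappa})\,\mathbb E\gamma^{\tau_j}$. So the sum in (8) stays bounded as $\delta\to0$, and the limit inferior is at least $u-O(\epsilon)$. This proves Theorem 1. □

### 5.5 CONSEQUENCES

**Legibility** Let $\sigma_{\max}^2$ and $\sigma_{\min}^2$ be the largest and smallest values of $v(f)$ over fair flows.

**Corollary 1.** *In the setting of Theorem 1, consider a legibility reward with $r=0$ and $K=1$. The patient value is $\sigma_{\max}/(\sigma_{\max}+\sigma_{\min})$. If $\sigma_{\min}>0$, every fixed finite-state controller has limit value at most $1/2$.*

*Proof.* If $\sigma_{\min}=0$, then $c=1$ by (2). Otherwise $c=-\infty$, and (1) reads $u^2/\sigma_{\max}^2=(1-u)^2/\sigma_{\min}^2$.

Under a finite-state controller, each recurrent class of the joint chain induces a flow. If its drift is negative, then $b_t\to0$. If it is fair, the martingale central limit theorem applies with variance $v(f)>0$, and $\mathbb E\rho(b_t)\to1/2$ on that class. □

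The value does not depend on the prior or on the shape of $\rho$. Against a soft observer it is the same for both goals, so a false goal is exactly as easy to convey as the true one.

**Paying for variance** Suppose $R=r+b$ and there are two modes, both fair. Calm water has $v=1$ and $r=0$. Rough water has $v=4$ and $r=-\lambda$. Then $P(\xi)=(1-\xi)^+$ and $N(\xi)=\min\{\xi,(\xi+\lambda)/4\}$. For $0\le\lambda\le3/2$, equation (1) becomes
$$3(u+\lambda)^2-4\lambda^2=12(1-u)^2 .$$
The value is $2/3$ at $\lambda=0$, $(5-2\sqrt3)/3\approx0.512$ at $\lambda=1$, and $1/2$ from $\lambda=3/2$ onward. Rough water is thus worth using even when a step in it costs more than a step of full belief pays, and although it brings no evidence on average.

**Dissimulation** If $R$ is the entropy of the belief, then $u=0$ and the value is $\max\{c,0\}$. Without a quiet mode it is zero, however small the noise. A posterior that depended only on the current state would predict a positive value.

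## 6 THE COMPLEXITY OF THE PATIENT VALUE

We consider legibility rewards. The input consists of rational $T$, $r$ and $K$, with $w$ given as rational multiples of a common positive unit, such as $\log2$. The unit is irrelevant, since rescaling $v$ multiplies both sides of (1) by the same factor.

**Theorem 2.** *Under the assumptions of Section 3, suppose that $m\ne0$ or that a noisy mode exists. The patient value of a legibility reward can be*

1. *computed in closed form in polynomial time, if $r=0$;*
2. *approximated within $\epsilon$ in time polynomial in the input size and $K/\epsilon$;*
3. *approximated within $2^{-n}$ in time polynomial in the input size and $n$, with a #P oracle.*

*Proof.* Linear programming gives $m$, and Proposition 1 handles $m\ne0$. If $m=0$, it also gives $h$, $g$, $\sigma_{\min}^2$ and $\sigma_{\max}^2$. Claim 1 then follows from Corollary 1, scaled by $K$. By (2) and monotonicity, $c=\max\{r_+(f):f\in F,\ v(f)=0\}$, which is another linear program.

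Let $x$ range over nonnegative multiples of fair flows, with total mass $|x|$. Then
$$N(\xi)=\min\{\xi|x|-r_-(x):v(x)=1\}\quad\text{for }\xi\ge g,$$
$$P(\xi)=\max\{r_+(x)-\xi|x|:v(x)\le1\}\quad\text{for }\xi\ge c,$$
because quiet modes cannot improve either objective on these ranges. So both functions can be evaluated there in polynomial time.

Put $\xi_j=g+j\epsilon$ and
$$\Lambda_j=\epsilon\sum_{0\le i<j}N(\xi_i)-\epsilon\sum_{i\ge j}P(\xi_i).$$
Monotonicity gives $\Lambda_j\le\Lambda(\xi_j)\le\Lambda_{j+1}$. Let $j^*$ be the least $j\ge1$ with $\xi_j\ge c$ and $\Lambda_j>0$. Then $U\le\xi_{j^*}$. If $j^*>2$, then either $\xi_{j^*-1}<c$ or $\Lambda(\xi_{j^*-2})\le0$. In all cases $U\ge\xi_{j^*}-2\epsilon$. Since $c$ and $g_+$ are at most $g+K$, only $K/\epsilon+O(1)$ grid points are involved. This proves claim 2.

For claim 3, take $\epsilon=2^{-n}/4$. Each $\Lambda_j$ with $\xi_j\ge c$ is a difference of two exponentially long sums of nonnegative terms, each computable in polynomial time. After rounding the terms, two #P queries give $\Lambda_j$ within $\epsilon^2/(3\sigma_{\max}^2)$. For $j\ge1$ we have $\Lambda_{j+1}-\Lambda_j\ge\epsilon N(\xi_j)\ge\epsilon^2/\sigma_{\max}^2$. So binary search finds $j^*$ within one index. □

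We next show that the oracle cannot be removed unless FP contains #P.

**Theorem 3.** *Approximating the patient value within $2^{-n}$, with $n$ given in unary, is #P-hard under polynomial-time Turing reductions. This holds for soft observers with rational likelihoods and rewards $R=r(s,a)+2b$.*

*Proof.* We reduce from counting the satisfying assignments of a CNF formula with $k$ variables (Valiant, 1979).

**From counting to an integral.** For $p\in[0,1]$, put $p_1=p$ and $p_{j+1}=\min\{2p_j,2-2p_j\}$. If $p$ is uniform, each $p_j$ is uniform, and the bits $[p_j>1/2]$ are independent and fair. Let $\eta=2^{-k}/(4k)$ and
$$x_j=\min\{1,\max\{0,(p_j-\tfrac12)/\eta\}\}.$$
This equals the $j$th bit outside a set of measure $\eta$. Evaluate the formula on $x_1,\dots,x_k$ using $\min$, $\max$ and $1-x$, and call the result $\Psi(p)$. Then $2^k\int_0^1\Psi$ is within $1/4$ of the number of satisfying assignments.

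**Making the integrand convex.** Call a circuit *monotone* if its leaves are affine in $p$ and its gates are maxima and nonnegative linear combinations. We represent each gate of $\Psi$ as a difference of two monotone gates. Linear combinations are immediate, minima reduce to maxima by negation, and
$$\max\{q_1-q_1',\,q_2-q_2'\}=\max\{q_1+q_2',\,q_2+q_1'\}-(q_1'+q_2').$$
The size grows linearly. So it suffices to approximate $\int_0^1\Gamma$ to polynomially many bits for a monotone circuit $\Gamma$.

We normalize $\Gamma$ by steps whose effect on the integral is known. Insert copy gates so that all paths from the output to a leaf have equal length. Let $B\ge1$ bound the coefficient sum of every gate. Divide each gate of height $j$ by $B^j$, giving the unused weight to a gate that computes zero. Every gate is now a maximum of at most two convex combinations of gates in the layer below. Scale the leaves by a common factor so that their slopes lie in $[-1/4,1/4]$.

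Next, replace $\Gamma$ by
$$\max\{\Gamma(p),\ \Gamma(0)-p/4,\ \Gamma(1)+(p-1)/4\}+p/2-\Gamma(0).$$
The maximum equals $\Gamma(p)$ on $[0,1]$. The two new leaves are attached through copy gates, and the affine term is added to every leaf. Now all leaves have slopes in $[1/4,3/4]$. With $e=\Gamma(1)\in[1/4,3/4]$, we have
$$\Gamma(p)=p/4\ \text{ for }p\le0,\qquad\Gamma(p)=e+\tfrac34(p-1)\ \text{ for }p\ge1 .$$

**The OAMDP.**

- The states are the gates, the leaves, and three states $o_{-1},o_0,o_1$ that return to the output gate. We start at the output gate and discard unreachable states, so the MDP is communicating. Every round trip has the same length $L$.
- The actions at a gate are its convex combinations, read as transition probabilities.
- A leaf $\alpha+\nu p$ has task reward $L\alpha$. It moves to each of $o_{\pm1}$ with probability $\nu/2$, and otherwise to $o_0$. All other task rewards are zero.
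- The observer has a uniform prior, $\beta=\log2$ and $\hat r=-3$. Its values are $V_-=0$, $V_+(o_i)=i$, and $V_+=0$ elsewhere.

Since $TV_\pm=0$, each action at $s$ has assumed probability $2^{-3-V_\pm(s)}$. These probabilities sum to less than one at every state. Give each type a stopping action at each state, with the reward that takes up the remaining probability. Then $V_\pm$ satisfy the soft Bellman equations, and the observer is soft.

By Proposition 2, every flow is fair. Moreover, $v=\nu(\log2)^2$ at a leaf of slope $\nu$, and $v=0$ elsewhere. So all modes are noisy and $c=-\infty$. Rescale $v$ by $L/(\log2)^2$. Backward induction over one round trip gives
$$\max_{f\in F}\big(r(f)+p\,v(f)\big)=\Gamma(p)\quad\text{for all }p\in\mathbb R .$$
It follows that $g=0$, $N=\Gamma^{-1}$ and $P(\xi)=4(2-\xi)^+$.

Now $\int_0^eN=e-\int_0^1\Gamma\le3/4$, whereas $\int_e^\infty P=2(2-e)^2>3$. Hence $e<u<2$, and (1) becomes
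$$\int_0^1\Gamma=u+\tfrac23(u-e)^2-2(2-u)^2 .$$
By Theorem 1, $u$ is the patient value. An approximation of $u$ within $2^{-n}$ therefore gives the integral within $O(2^{-n})$. □

## 7 CONCLUSION

We determined what a patient agent can achieve when it can gamble for evidence but cannot accumulate it on average. For two types, communicating dynamics and positive likelihoods, the value is the better of resting at a well-chosen belief and gambling according to an equal-area rule (Theorem 1). Maximum causal entropy goal recognizers fall into this case unless their belief is a function of the state. For legibility with a task reward, the value is easy to approximate additively, and computing it to $n$ bits is as hard as counting (Theorems 2 and 3).

Our results concern the limit $\gamma\uparrow1$ and give no rate of convergence. They do not cover general rewards when $m>0$, or general observers with $m=0$ and no noisy mode. The main open direction is three or more goals. The log-odds of a soft observer are then a state function plus a vector martingale, and the one-dimensional integration behind equation (1) is no longer available.
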